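\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal Design of Two-Material Torsional Actuators\\ at Weak Elastic Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rod that combines a structural material with an isotropically swelling one can twist when the two are arranged in a chiral pattern. We ask which pattern produces the largest blocking torque. We consider a circular rod with an axially periodic layout of two isotropic linear elastic materials and no voids, and work to leading order in the elastic contrast. For Poisson ratios $\nu\ge 1/16$, we find the optimal torque over all layouts in closed form, for every constraint on the volume of responsive material. It is not attained, but is approached by nested helicoidal layers inclined at $45^\circ$. The threshold is sharp: for $\nu<1/16$ the optimum is strictly larger, and approaching it requires a pattern that remains chiral on the macroscopic scale. For $\nu>1/16$, the best designs with $n$ strands miss the optimum by an amount of order $1/n$. Finally, we extend the formula to long clamped cylinders and give a cruder upper bound that holds at every contrast.
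\end{abstract}

\section{Introduction}

Multi-material printing allows a responsive material to be placed almost anywhere inside a passive body, so that the motion of an actuator is programmed by its layout. Twisting is a demanding case. An isotropic expansion contains no shear and has no handedness, and any torque that it produces must come from the arrangement of the materials.

Topology optimization has long been applied to thermoelastic structures and actuators~\cite{RF,Sig}. Akerson, Bourdin and Bhattacharya~\cite{ABB} formulated the design of responsive structures for the work of actuation and the blocking load, and studied existence for a filtered problem. A perimeter-penalized problem with target displacements is treated in~\cite{SBB}. The last example of~\cite{ABB} is a cylinder of responsive material, structural material and void, optimized for blocking torque. The sensitivity at the uniform design is nearly zero, so the computation is seeded with a two-stranded helix, and it converges to designs with two strands. Random seeds give different designs with similar torque. This leaves open whether helices are optimal, which pitch and how many strands they should have, and how much torque is possible.

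Other work bears on these questions without answering them. The spontaneous twist of a \emph{given} composite rod is studied in~\cite{BNS,Men}. For materials with nearby moduli, Allaire and Guti\'errez~\cite{AG} used Tartar's $H$-measures~\cite{Tar} to relax general design problems, and showed that simple laminates suffice locally. Their relaxed problems are in general nonlocal and nonconvex, and are solved numerically. The conversion of laminates into designs with a finite length scale has also been studied numerically~\cite{Gro}. We know of no earlier global optimality result for the layout of a torsional actuator.

In this work, we solve the problem for two isotropic materials without voids and an isotropic actuation strain $\varepsilon_0I$, to leading order in the relative contrast $\delta$ of the moduli. For instance, consider a periodic rod of radius $R$, Young's moduli $E_r$ and $E_s$, a common Poisson ratio $\nu\ge1/16$, and no volume constraint. The supremum of the blocking torque over all layouts is then
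\begin{equation}\label{eq:intro}
\frac{\pi}{12}\,\frac{|E_r-E_s|\,|\varepsilon_0|\,R^3}{1-\nu}\,\bigl(1+O(\delta)\bigr).
\end{equation}
For every $\nu<1/16$, the constant $\pi/12$ must be replaced by a larger one, because a helical pattern near the free surface improves on the laminate. The main step is a sharp inequality for thermal stresses in a traction-free cylinder, which holds if and only if $\nu\ge1/16$.

Section~\ref{sec:back} recalls the behavior of laminates. In Section~\ref{sec:main} we formulate the problem and prove the main theorem. Section~\ref{sec:simple} measures the cost of a constant pitch and of a finite number of strands. Section~\ref{sec:ext} treats clamped cylinders and arbitrary contrast, and Section~\ref{sec:con} lists what remains open. The estimates for Bessel functions are proved in Appendix~\ref{ap}.

\section{Background: Laminates at weak contrast}\label{sec:back}

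This section is motivation and is not used in the proofs. Consider a homogeneous isotropic body with spontaneous strain $\chi I$, where the characteristic function $\chi$ describes fine layers with normal $\hat n$ and volume fraction $q$. The oscillating part of the stress is
\[
-\frac{E}{1-\nu}(\chi-q)(I-\hat n\otimes \hat n).
\]
If the layers have a slightly different shear modulus, a torque appears. In cylindrical coordinates, it is proportional to the correlation of $\chi$ with $r\sigma_{\theta z}$, that is, to $q(1-q)\,r\,\hat n_\theta \hat n_z$. This is largest for $\hat n=(e_\theta+e_z)/\sqrt2$.

It does not follow that this laminate is optimal. As in~\cite{AG}, the relaxed objective is the sum of the local term $\frac12\int rq(1-q)$ and a nonlocal quadratic form in $q$. The latter has no sign, is of the same order, and depends on the boundary conditions. We must decide whether it can outweigh the concavity of the local term.

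\section{Optimizing torsional actuators}\label{sec:main}

\subsection{Responsive rod}

Let $D$ be the unit disk, and let $\Omega=D\times(0,L)$ be one period of an infinite rod with coordinates $(r,\theta,z)$. For radius $R$, all torques are multiplied by $R^3$. We write
\[
\av{g}:=\frac1L\int_\Omega g\,dx,\qquad e_T:=\operatorname{sym}(r\,e_\theta\otimes e_z),
\]
so that $e_T$ is the strain of a unit twist. The rod may stretch and bend, but its twist is blocked. The admissible strains therefore form the space
\[
\cE:=\bigl\{\varepsilon(u):\ u\in W^{1,2}(\Omega),\ \ u(\cdot,L)-u(\cdot,0)\text{ is a rigid displacement},\ \av{\varepsilon(u)\cdot e_T}=0\bigr\}.
\]
The last condition says that the two ends do not rotate relative to each other about the axis. By Korn's inequality, $\cE$ is closed in $L^2$. Each of its elements is the strain of a periodic displacement plus a strain independent of $z$.

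The structural and responsive materials have positive definite isotropic moduli $\C_s,\C_r$, with shear moduli $\mu_s,\mu_r$. Let $\nu\in(-1,1/2)$ be the Poisson ratio of $\C_s$. When stimulated, the responsive material has spontaneous strain $\varepsilon_0I$. A design is the characteristic function $\chi$ of the responsive region, but we also allow densities $q:\Omega\to[0,1]$. The blocked state is the unique $e\in\cE$ such that
\begin{equation}\label{eq:equil}
\sigma=(1-q)\C_se+q\,\C_r(e-\varepsilon_0I),\qquad \av{\sigma\cdot\tilde e}=0\quad\forall\,\tilde e\in\cE,
\end{equation}
and the \emph{blocking torque} is $T(q):=|\av{\sigma\cdot e_T}|=|\av{r\sigma_{\theta z}}|$. Given an allowed volume fraction $\bar q\in(0,1]$, we set
\[
\cD_g:=\{q:\Omega\to[0,1]:\ \av q\le\pi\bar q\},\qquad \cD:=\{\chi\in\cD_g:\ \chi\in\{0,1\}\text{ a.e.}\}.
\]
The filtered and penalized densities $q=(F*\phi)^p$ of~\cite[Section 3]{ABB} belong to $\cD_g$.

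\subsection{Reformulation for weak contrast}

The contrast $\delta$ is the least number with $\pm(\C_r-\C_s)\le\delta\,\C_s$. For $\psi\in L^2(\Omega)$, let $\Sigma[\psi]$ be the stress in the blocked \emph{homogeneous} rod with Poisson ratio $\nu$, Young's modulus $1-\nu$ and spontaneous strain $\psi I$. Define
\[
Q(\psi):=\av{\psi\,r\,\Sigma_{\theta z}[\psi]},\qquad T_0:=\frac{2(1+\nu)}{1-\nu}\,|\mu_r-\mu_s|\,|\varepsilon_0|.
\]
The quadratic form $Q$ is bounded on $L^2$. It is invariant under rotations about the axis and translations along it, and it changes sign under the reflections $\theta\mapsto-\theta$ and $z\mapsto-z$.

\begin{lemma}\label{lem:weak}
If $\delta\le1/2$, then $\bigl|T(q)-T_0|Q(q)|\bigr|\le C\delta\,T_0$ for every $q:\Omega\to[0,1]$, where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
Since $e_T$ is trace-free and $\av{e\cdot e_T}=0$,
\[
\av{\sigma\cdot e_T}=2(\mu_r-\mu_s)\av{q\,e\cdot e_T}.
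\]
Let $\|e\|^2=\av{\C_se\cdot e}$, and let $e_0$ be the projection of $qI$ onto $\cE$ in this norm. Then $\Sigma[q]\cdot e_T=\frac{1-\nu}{1+\nu}e_0\cdot e_T$. Write $\sigma=\C_s(e-\varepsilon_0qI)+q(\C_r-\C_s)(e-\varepsilon_0I)$ and test~\eqref{eq:equil} with $e-\varepsilon_0e_0$. This gives
\[
\|e-\varepsilon_0e_0\|\le\delta\|e-\varepsilon_0I\|\le\delta\|e-\varepsilon_0e_0\|+2\delta|\varepsilon_0|\,\|I\|.
\]
Hence $\|e-\varepsilon_0e_0\|\le4\delta|\varepsilon_0|\,\|I\|$, and the claim follows.
\end{proof}

Since a reflection reverses the sign of $Q$, we obtain
\begin{equation}\label{eq:reduce}
\sup_{\chi\in\cD}T(\chi)=T_0\bigl(Q_{\sup}+O(\delta)\bigr),\qquad Q_{\sup}:=\sup_{\chi\in\cD}Q(\chi).
\end{equation}

\subsection{Optimal design}

Define
\[
r_0:=\bigl(1-\sqrt{2\bar q}\bigr)_+,\qquad q_*(r):=\frac12\Bigl(1-\frac{r_0}r\Bigr)_+,
\]
\[
Q_*:=\frac12\av{rq_*(1-q_*)}=\frac\pi{12}(1-r_0)^2(1+2r_0).
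\]
For $\bar q<1/2$ the density $q_*$ has a passive core of radius $r_0$. For $\bar q\ge1/2$ we have $q_*=1/2$ and $Q_*=\pi/12$.

\begin{theorem}\label{thm:main}
Let $-1<\nu<1/2$, $L>0$ and $0<\bar q\le1$.
\begin{enumerate}
\item[(i)] If $\nu\ge1/16$, then $Q_{\sup}=Q_*$. Moreover, $Q(q)<Q_*$ for every $q\in\cD_g$, and every maximizing sequence for $Q_{\sup}$ converges weakly in $L^2$ to $q_*$.
\item[(ii)] If $\nu<1/16$, then $Q_{\sup}>Q_*$, and every weak limit $q$ of a maximizing sequence satisfies $Q(q)>0$. In particular, $q$ has no mirror symmetry and depends on both $\theta$ and $z$.
\end{enumerate}
\end{theorem}

Part (i) and~\eqref{eq:reduce} give~\eqref{eq:intro}. The theorem rests on the sign of the quadratic form
\[
B(\psi):=\tfrac12\av{r\psi^2}-Q(\psi).
\]
We first compute $Q$ on helical modes, then determine when $B$ is positive, and then construct the designs.

\subsection{Helical modes}

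Fix an integer $m\ge1$ and $\kappa>0$. For functions of $r\in(0,1)$, put
\[
(f,g):=\int_0^1fg\,r\,dr,\qquad \Delta_rf:=\frac{(rf')'}r,\qquad V:=\frac{m^2}{r^2}+\kappa^2,\qquad \cL:=V-\Delta_r.
\]
The regular solution of $\cL H=0$ with $H(1)=1$ is $H(r)=I_m(\kappa r)/I_m(\kappa)$, where $I_m$ is the modified Bessel function. Set $J(r):=\int_0^rH(s)s\,ds$ and
\begin{gather*}
K:=m^2+\kappa^2,\qquad t:=H'(1),\qquad \beta:=\frac1{2(H,H)},\\
M:=(m^2-1)t+\kappa^2(t-1),\qquad N:=K^2-2\kappa^2t-m^2 .
\end{gather*}
Appendix~\ref{ap:basic} shows that $M,N>0$ and
\begin{equation}\label{eq:basic}
K-t^2=\frac{\kappa^2}\beta,\qquad t<\beta\le t+1,\qquad \int_0^rH^2s\,ds\le\frac{rH^2}{2\beta},\qquad J\le\frac{rH}\kappa .
\end{equation}
The free surface enters through the constants
\[
\eta:=\Bigl(2+\frac N{(1-\nu)M}\Bigr)^{-1},\qquad \rho:=\frac{(m^2-1)/\beta+(t-1)^2}M,\qquad c:=\frac1{2\beta}-\eta(1-t\rho).
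\]
Given a real profile $\psi\in L^2(r\,dr)$, let $f$ be the finite-energy solution of $\cL f=\psi$, $f'(1)=0$. Integration by parts gives $(\psi,f)=(f',f')+(Vf,f)\ge0$ and
\begin{equation}\label{eq:S}
S:=(\psi,\psi/V)-(\psi,f)=(\Delta_rf,\Delta_rf/V)+(f',f')\ge0.
\end{equation}

\begin{lemma}\label{lem:mode}
Let $\Phi=e^{i(m\theta+\kappa z)}$. Then $r\Sigma_{\theta z}[\psi\Phi]=m\kappa W(r)\Phi$ with $W$ real. Moreover, $c\ne0$ and
\begin{equation}\label{eq:W}
(\psi,W)=(\psi,f)-\lambda(f,H)+\eta\lambda f(1),\qquad\text{where}\quad c\lambda=(\psi,H)=tf(1).
\end{equation}
\end{lemma}

\begin{proof}
We use a thermoelastic potential $P(r)$ and two harmonic fields with amplitudes $A$ and $b$. Put
\[
U=-\nabla(P\Phi)+\frac{2A}{i\kappa}H\Phi\,e_z+2mb\Bigl(\frac{mH}re_r+iH'e_\theta\Bigr)\Phi,\qquad
\Sigma=\varepsilon(U)-(\cL P+AH)\Phi\,I.
\]
Then $\operatorname{div}\Sigma=0$ and $\operatorname{tr}\Sigma=-(2\cL P+AH)\Phi$. By Hooke's law, $\Sigma$ is the stress for the displacement $\frac{1+\nu}{1-\nu}U$ and spontaneous strain $\psi\Phi I$ exactly when
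\begin{equation}\label{eq:P}
\cL P+\frac A{1-\nu}H=\psi .
\end{equation}
At $r=1$, the conditions $\Sigma_{rr}=\Sigma_{r\theta}=\Sigma_{rz}=0$ read
\[
P'-KP-A+2m^2(t-1)b=0,\qquad P'-P=(m^2+K-2t)b,\qquad P'=m^2b-\frac{At}{\kappa^2}.
\]
They are equivalent to
\begin{equation}\label{eq:bc}
b=-\frac{AM}{\kappa^2N},\qquad P(1)=-(K-2t)b-\frac{At}{\kappa^2},\qquad P'(1)=m^2b-\frac{At}{\kappa^2}.
\end{equation}
Equation~\eqref{eq:P} determines $P$ up to a multiple of $H$, so~\eqref{eq:bc} is a real linear system of three equations in three unknowns. If $\psi=0$, uniqueness in elasticity gives $\Sigma=0$. The trace then gives $A=0$, and hence $b=0$ and $P=0$. The system is therefore uniquely solvable. The resulting stress is periodic, divergence-free, traction-free and orthogonal to all fields independent of $z$, so it equals $\Sigma[\psi\Phi]$.

Its $\theta z$ component gives $W=P+AH/\kappa^2-b\,rH'$. We have $\cL(rH')=-2\kappa^2H$ and
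\[
(K-t)M-(t-1)N=(m^2-1)(K-t^2)+\kappa^2(t-1)^2=\kappa^2M\rho.
\]
With $\lambda=A/(1-\nu)+2AM/N$, it follows that
\[
\cL W=\psi-\lambda H,\qquad W'(1)=\frac{AM}N=\eta\lambda,\qquad W(1)=\rho\eta\lambda.
\]
Green's formula for the pairs $(W,H)$, $(f,H)$ and $(f,W)$ now yields~\eqref{eq:W}. Taking $\psi=H$ shows that $c\neq0$.
\end{proof}

Expand a real $\psi\in L^2(\Omega)$ as $\sum\psi_{m\kappa}(r)e^{i(m\theta+\kappa z)}$, with $m\in\mathbb Z$ and $\kappa\in\frac{2\pi}L\mathbb Z$. By the symmetries of $Q$, different modes do not interact and those with $m\kappa=0$ contribute nothing. Thus
\[
Q(\psi)=2\pi\sum_{m\kappa\ne0}m\kappa\operatorname{Re}(\overline{\psi_{m\kappa}},W_{m\kappa}),
\]
where $W_{m\kappa}$ is computed with $|m|$ and $|\kappa|$. Real and imaginary parts contribute separately, so it suffices to estimate real profiles.

Let $Q_0$ be the same sum with $f$ in place of $W$, and let $B_0(\psi):=\frac12\av{r\psi^2}-Q_0(\psi)$. We have
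\begin{equation}\label{eq:amgm}
\frac{2|m\kappa|}V\le r,\qquad\text{with equality only at } r=|m/\kappa|.
\end{equation}
So $B_0$ is bounded and nonnegative by~\eqref{eq:S}. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the closed span of the harmonic functions $H\Phi$, $m\kappa\ne0$. By~\eqref{eq:W},
\begin{equation}\label{eq:kerPi}
B=B_0\quad\text{on }\ker\Pi .
\end{equation}

\subsection{The critical Poisson ratio}

For $\nu\ge1/16$, let $\alpha:=(16\nu-1)/(16\nu+32)\in[0,1)$. The following estimate is proved in Appendix~\ref{ap}.

\begin{lemma}\label{lem:bessel}
Let $\nu\ge1/16$. For all integers $m\ge1$ and all $\kappa>0$, we have $c\ge1/(8\beta)$, $J(1)>\eta$, and
\[
\Bigl(\int_0^1Jf'\,dr\Bigr)^2\le4(1-\alpha)\,\frac ct\,\bigl(J(1)-\eta\bigr)\,S .
\]
\end{lemma}

\begin{lemma}\label{lem:pos}
If $\nu\ge1/16$, then in every mode
\begin{equation}\label{eq:key}
|(\psi,W)|\le\alpha(\psi,f)+(1-\alpha)(\psi,\psi/V)\le(\psi,\psi/V).
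\end{equation}
Consequently, $B(\psi)>0$ for every nonzero $\psi\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Insert $(f,H)=f(1)J(1)-\int_0^1Jf'dr$ and $f(1)=c\lambda/t$ in~\eqref{eq:W}. Maximizing over $\lambda$ and using Lemma~\ref{lem:bessel},
\[
(\psi,W)=(\psi,f)+\lambda\int_0^1Jf'\,dr-\lambda^2\frac ct\bigl(J(1)-\eta\bigr)\le(\psi,f)+(1-\alpha)S .
\]
This is the upper bound on $(\psi,W)$.

For the lower bound, write $f=f(1)H+f_0$, and let
\[
E_0:=(\cL f_0,f_0)=\int_0^1H^2\,|(f_0/H)'|^2\,r\,dr.
\]
Then $(\psi,f)=E_0+tf(1)^2$, and~\eqref{eq:W} becomes $(\psi,W)=E_0-\lambda(f_0,H)+\lambda^2c\eta\rho$. Integrating by parts and using~\eqref{eq:basic},
\[
|(f_0,H)|=\Bigl|\int_0^1(f_0/H)'\Bigl(\int_0^rH^2s\,ds\Bigr)dr\Bigr|\le\frac1{2\beta}E_0^{1/2}(H,H)^{1/2}=\Bigl(\frac{E_0}{8\beta^3}\Bigr)^{1/2}.
\]
Since $c\ge1/(8\beta)$, $t<\beta$ and $\eta,\rho>0$,
\[
(\psi,W)+(\psi,f)\ge2E_0-\lambda(f_0,H)+\frac{\lambda^2c^2}t\ge\lambda^2\Bigl(\frac{c^2}t-\frac1{64\beta^3}\Bigr)\ge0 .
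\]
Together with~\eqref{eq:S}, this proves~\eqref{eq:key}. The last assertion follows from~\eqref{eq:amgm}.
\end{proof}

\begin{lemma}\label{lem:neg}
If $\nu<1/16$, there are smooth functions $\psi(r)\cos(m\theta+\kappa z)$ with $m\kappa\neq0$, supported arbitrarily near $r=1$, on which $B$ is negative.
\end{lemma}

\begin{proof}
Fix $g\in C_c^\infty([0,\infty))$ with $g(0)=1$ and $g'(0)=0$. Let $\kappa\to\infty$ in $\frac{2\pi}L\mathbb Z$, and take $m=\lfloor\kappa\rfloor$, $k=\sqrt K$, $f(r)=g(k(1-r))$ and $\psi=\cL f$. Lemma~\ref{lem:A} shows that $rH'/H$ differs from $\sqrt{m^2+\kappa^2r^2}$ by less than $1$. Hence $H(1-y/k)\to e^{-y}$ locally uniformly, and
\[
\frac tk,\ \frac\beta k,\ \frac M{k^3},\ \frac N{k^4},\ k\rho,\ \frac{2m\kappa}{k^2}\ \to1,\qquad k\eta\to1-\nu,\qquad kc\to\frac12,\qquad \frac\lambda{k^2}\to2.
\]
By~\eqref{eq:W},
\begin{align*}
\frac{(r\psi,\psi)-2m\kappa(\psi,W)}{k^3}&\to\int_0^\infty\bigl[(g-g'')^2-g'^2-g^2+2ge^{-y}\bigr]dy-2(1-\nu)\\
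&=2\nu+\int_0^\infty\bigl[g''^2+g'^2+2g'e^{-y}\bigr]dy .
\end{align*}
The last integral equals $-1/8$ for $g'=-\frac12ye^{-y}$. The derivatives of admissible $g$ are dense in $W_0^{1,2}(0,\infty)$, because the condition $\int_0^\infty g'=-1$ can be restored by adding a wide, flat bump. The limit can therefore be made arbitrarily close to $2\nu-1/8<0$.
\end{proof}

\subsection{Nested helicoids}

A helicoid is inclined at $45^\circ$ at only one radius. We therefore use concentric shells, the $j$th of which carries $j^2$ helicoidal strands. Let $q:\overline\Omega\to[0,1]$ be Lipschitz and periodic in $z$. Let $\Lambda(q,\varphi)$ be the $2\pi$-periodic sawtooth in $\varphi$ given by
\[
\Lambda(q,\varphi)=\min\{(1-q)\varphi,\ q(2\pi-\varphi)\},\qquad 0\le\varphi\le2\pi.
\]
It takes values in $[0,\pi/2]$, has slopes $1-q$ and $-q$, and is Lipschitz in $q$. For large $\omega\in\frac{2\pi}L\mathbb N$, set
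\[
U_\omega:=\max_{j=0,1,2,\dots}\Bigl\{\Lambda(q,\ \omega z+j^2\theta)-2\pi\bigl|\sqrt{\omega r}-j\bigr|\Bigr\}.
\]
At each point let $j$ be the least maximizing index. We set $\chi_\omega=1$ if $\omega z+j^2\theta\in(0,2\pi q)$ modulo $2\pi$, and $\chi_\omega=0$ otherwise.

\begin{lemma}\label{lem:build}
As $\omega\to\infty$, we have $\chi_\omega\rightharpoonup q$ and $B(\chi_\omega-q)\to0$. If $\nu\ge1/16$, then $B(\chi_\omega-q)\le C/\omega$.
\end{lemma}

\begin{proof}
The function $U_\omega$ takes values in $[-\pi,\pi/2]$. Comparison with the integer nearest to $\sqrt{\omega r}$ shows that a maximizing index satisfies $|\sqrt{\omega r}-j|\le3/4$. Hence $j\le4\sqrt{\omega r}$ and $|j^2/r-\omega|\le4\sqrt{\omega/r}$. Almost everywhere, the gradient of $U_\omega$ is that of the maximizing term, so
\begin{equation}\label{eq:grad}
\partial_zU_\omega=\omega(\chi_\omega-q)+O(1),\qquad |\partial_rU_\omega|+|(r^{-1}\partial_\theta-\partial_z)U_\omega|\le C\sqrt{\omega/r}.
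\end{equation}
The first relation gives the weak convergence. Let $\tilde U=\min\{1/\omega,1-r\}\,U_\omega$ and $\tilde\psi=\partial_z\tilde U$. Then $\tilde U$ vanishes at $r=1$, and
\begin{equation}\label{eq:energy}
\av{|\tilde\psi-(\chi_\omega-q)|^2}\le\frac C\omega,\qquad \av{|\partial_r\tilde U|^2+|(r^{-1}\partial_\theta-\partial_z)\tilde U|^2}\le\frac C\omega .
\end{equation}

Let $\psi$ be the profile of a mode of $\tilde\psi$. We may assume that $\kappa>0$ and that $\psi$ is real. Up to the factor $2\pi$, its contribution to the second average in~\eqref{eq:energy} is
\[
E_1:=\kappa^{-2}\int_0^1\bigl[\psi'^2+(m/r-\kappa)^2\psi^2\bigr]r\,dr .
\]
If $m\le0$ or $m\ge2\kappa$, then $(\psi,\psi)\le E_1$. If $0<m<2\kappa$, we use the variational inequality $(\psi,f)\ge2(\psi,g)-(g',g')-(Vg,g)$ with $g=\psi/(2\kappa^2)$. It gives
\[
(r\psi,\psi)-2m\kappa(\psi,f)\le\int_0^1\Bigl(1-\frac m{\kappa r}\Bigr)^2\psi^2r^2dr+\frac m{2\kappa}E_1\le2E_1 .
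\]
Also $(\psi,H)=-\int_0^1\psi'J\,dr$, so $(\psi,H)^2\le E_1(H,H)$ by~\eqref{eq:basic}. Summing over the modes bounds $B_0(\tilde\psi)+\av{|\Pi\tilde\psi|^2}$ by $C/\omega$. Both terms are bounded nonnegative quadratic forms, so~\eqref{eq:energy} gives
\[
B_0(\chi_\omega-q)+\av{|\Pi(\chi_\omega-q)|^2}\le C/\omega .
\]
Now $B(\chi_\omega-q)\to0$ by~\eqref{eq:kerPi} and the boundedness of the forms. If $\nu\ge1/16$, then $B$ is also nonnegative, and for any $\zeta\in L^2(\Omega)$,
\[
B(\zeta)\le2B_0(\zeta-\Pi\zeta)+2B(\Pi\zeta)\le4B_0(\zeta)+C\av{|\Pi\zeta|^2}.
\]
This gives the rate.
\end{proof}

These lemmas combine to give the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r(1-2q_*)=\min(r,r_0)$, every density $q$ satisfies
\begin{equation}\label{eq:local}
Q_*-\tfrac12\av{rq(1-q)}=\tfrac12\av{r(q-q_*)^2}+\ell(q),\qquad \ell(q):=\tfrac12\av{\min(r,r_0)(q_*-q)}.
\end{equation}
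We have $\ell\ge0$ on $\cD_g$. Indeed, $\ell=0$ if $r_0=0$, and otherwise $q_*$ is supported in $r\ge r_0$ with $\av{q_*}=\pi\bar q$. Since $q_*$ depends only on $r$, we have $Q(q)=Q(q-q_*)$. Thus
\begin{equation}\label{eq:master}
Q_*-Q(q)=B(q-q_*)+\tfrac12\av{rq(1-q)}+\ell(q).
\end{equation}

(i) By Lemma~\ref{lem:pos}, all three terms are nonnegative on $\cD_g$. The first vanishes only at $q=q_*$, where the second is positive. So $Q<Q_*$ on $\cD_g$.

Apply Lemma~\ref{lem:build} to $q_*$. The $O(1)$ term in~\eqref{eq:grad} is then absent, so the average of $\chi_\omega$ over $z$ equals $q_*$. Hence $\chi_\omega\in\cD$, $\ell(\chi_\omega)=0$, and
\begin{equation}\label{eq:rate}
Q_*-Q(\chi_\omega)\le C/\omega .
\end{equation}
So $Q_{\sup}=Q_*$. Along any maximizing sequence $\chi_k$, we have $B(\chi_k-q_*)\to0$. The form $B$ is convex and continuous, and hence weakly lower semicontinuous. Every weak cluster point therefore equals $q_*$.

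(ii) Take $\psi$ from Lemma~\ref{lem:neg}, supported in $r>(1+r_0)/2$, and let $q=q_*+s\psi$. For small $s>0$ we have $q\in\cD_g$ and $\ell(q)=0$. The designs of Lemma~\ref{lem:build} satisfy $(\chi_\omega-q)^2\rightharpoonup q(1-q)$. By that lemma and~\eqref{eq:master},
\[
Q(\chi_\omega)=Q(q)+Q(\chi_\omega-q)+o(1)\ \to\ Q(q)+\tfrac12\av{rq(1-q)}=Q_*-s^2B(\psi)>Q_* .
\]
The volume constraint is restored by changing $\chi_\omega$ on a set of vanishing measure. So $Q_{\sup}>Q_*$.

Now let $\chi_k\rightharpoonup q$ be a maximizing sequence, and put $\zeta_k=\chi_k-q$. The functions $\Pi\zeta_k$ are harmonic and tend weakly to zero, so they tend to zero uniformly on $\{r\le1-h\}$ for each $h>0$. Since $|\zeta_k|\le1$,
\[
\av{|\Pi\zeta_k|^2}=\av{\zeta_k\,\Pi\zeta_k}\le o(1)+C\sqrt h .
\]
Thus $\Pi\zeta_k\to0$ in $L^2$, and $\liminf B(\zeta_k)\ge0$ by~\eqref{eq:kerPi}. With~\eqref{eq:local}, this gives
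\[
Q_{\sup}\le Q(q)+\tfrac12\av{rq(1-q)}\le Q(q)+Q_* .
\]
Hence $Q(q)>0$. The last assertion holds because $Q$ vanishes on densities with a mirror symmetry.
\end{proof}

\section{Designs of limited complexity}\label{sec:simple}

\subsection{Helices of constant pitch}

Let $\nu\ge1/16$, and consider a periodic design $\chi(r,\theta+kz)$ with $k>0$, obtained by twisting an arbitrary cross-section at a constant rate. All its modes have $\kappa=km$. Applying~\eqref{eq:key} to $\chi-1/2$ gives
\[
|Q(\chi)|\le\frac14\av{\frac{kr^2}{1+k^2r^2}}=\frac\pi{12}\cdot\frac{3\bigl(k^2-\log(1+k^2)\bigr)}{k^3}.
\]
The last factor is less than $1$ and tends to zero as $k\to0$ or $k\to\infty$. Numerically, its maximum is about $0.957$, at $k\approx1.35$. For $\bar q\ge1/2$, a constant pitch therefore costs at least about $4\%$ of the leading-order torque, whatever the cross-section.

\subsection{Number of strands}

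We say that $\chi$ has at most $n$ strands if, for almost every $(r,z)$, the set $\{\theta:\chi=1\}$ is a union of at most $n$ arcs. Let $\cD_n\subset\cD$ be the set of these designs.

\begin{theorem}\label{thm:strands}
Let $\nu>1/16$. There are $c_0,C>0$, depending on $\nu$, $\bar q$ and $L$, such that
\[
\frac{c_0}n\le Q_*-\sup_{\chi\in\cD_n}Q(\chi)\le\frac Cn\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
Consider the design $\chi_\omega$ built from $q_*$. On each circle at most two indices $j\le\sqrt\omega+1$ compete, and the corresponding sawtooth functions have $O(\omega)$ linear pieces. So $\chi_\omega$ has $O(\omega)$ strands, and the upper bound follows from~\eqref{eq:rate}.

The lower bound comes from the ground state energy of a harmonic oscillator, as in Melin's inequality~\cite{Mel}. There is an absolute constant $c_1>0$ such that, for all $m\ge1$ and $\kappa>0$,
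\begin{equation}\label{eq:osc}
\int_0^\kappa\Bigl[s\,g'^2+\frac{(m-s)^2}s\,g^2\Bigr]ds\ge c_1\int_0^\kappa g^2\,ds .
\end{equation}
Indeed, the potential is at least $1/6$ outside $A_1=\{|s-m|<\sqrt m/2\}\cap(0,\kappa)$. If $A_1$ is not empty, then $A_2=(m-3\sqrt m/4,\ m-\sqrt m/2)$ lies in $(0,\kappa)$, and $s\ge m/4$ on $A_1\cup A_2$. The fundamental theorem of calculus gives $\int_{A_1}g^2\le8\int_{A_2}g^2+3m\int_{A_1\cup A_2}g'^2$, which proves~\eqref{eq:osc}.

With $s=\kappa r$, inequality~\eqref{eq:osc} says that $(\psi,f)\ge(2m+c_1)\kappa\int_0^1f^2dr$. Since $(\psi,f)^2\le(r\psi,\psi)\int_0^1f^2dr$, we obtain $(2m+c_1)\kappa\,(\psi,f)\le(r\psi,\psi)$. As $\alpha>0$, it follows from~\eqref{eq:key} and~\eqref{eq:amgm} that, for some $c_2>0$,
\begin{equation}\label{eq:gap}
B(\psi)\ge c_2\sum_{m,\kappa}\frac{(r\overline{\psi_{m\kappa}},\psi_{m\kappa})}{1+|m|}\qquad\forall\,\psi\in L^2(\Omega).
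\end{equation}

Let $\chi\in\cD_n$, $\psi=\chi-q_*$ and $\Gamma=Q_*-Q(\chi)$. Then $B(\psi)\le\Gamma$ by~\eqref{eq:master}. We may assume that $\Gamma\le Q_*/2$, so that $\av{r\psi^2}\ge2Q(\chi)\ge Q_*$. For $0<h\le1$, let $\psi_h$ be the average of $\psi$ over rotations through angles in $(0,h)$. This operation multiplies the mode $m$ by a number whose squared modulus is at most $4/(h(1+|m|))$. So $\av{r\psi_h^2}\le C\Gamma/h$ by~\eqref{eq:gap}. The bound on the number of arcs gives $\av{r(\psi-\psi_h)^2}\le Cnh$. Therefore
\[
Q_*\le C(\Gamma/h+nh).
\]
Taking $h$ to be a small multiple of $1/n$ completes the proof.
\end{proof}

Suppose that $\nu>1/16$, $\mu_r\neq\mu_s$ and $\delta\le1/2$. By Lemma~\ref{lem:weak} and Theorem~\ref{thm:strands}, a design whose torque is within $\delta T_0$ of the supremum needs at least a constant times $1/\delta$ strands.

\section{Clamped cylinders and arbitrary contrast}\label{sec:ext}

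\subsection{Clamped cylinders}

Let the finite cylinder $\Omega$ be clamped at $z=0$, as in~\cite{ABB}, and loaded on the face $z=L$ by a traction proportional to $re_\theta$. The actuation is blocked when the displacement does no work against this traction. The blocking torque $T_c$ is then defined as before, with $\cE$ replaced by
\[
\cE_c:=\{\varepsilon(u):\ u\in W^{1,2}(\Omega),\ u(\cdot,0)=0,\ \av{\varepsilon(u)\cdot e_T}=0\}.
\]

\begin{proposition}
For $\delta\le1/2$ and $L\ge16$, we have $\bigl|T_c(q)-T_0|Q(q)|\bigr|\le C(\nu)(\delta+L^{-1/4})\,T_0$ for every density $q$. In particular, if $\nu\ge1/16$, then
\[
\sup_{\chi\in\cD}T_c(\chi)=T_0\bigl(Q_*+O(\delta+L^{-1/4})\bigr).
\]
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:weak} applies to $\cE_c$. It remains to show that the projections of $qI$ onto $\cE$ and $\cE_c$ differ by $O(L^{-1/4})$ in the norm $\|\cdot\|$ used there.

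Let $\varepsilon(u)$ be the projection of $qI$ onto the space of all strains. Then $\int_\Omega|\varepsilon(u)|^2\le CL$. Within distance $\sqrt L$ of each end there is thus a slice of unit length on which this integral is at most $C\sqrt L$. Using Korn's inequality on these two slices, interpolate between $u$ and a rigid displacement, and continue rigidly to the end. The resulting strain $\tilde e$ satisfies
\[
\|qI-\tilde e\|^2\le\|qI-\varepsilon(u)\|^2+CL^{-1/2}.
\]
It lies in both $\cE\oplus\mathbb Re_T$ and $\cE_c\oplus\mathbb Re_T$. Since $e_T$ is orthogonal to $\cE$, $\cE_c$ and $qI$, the same inequality holds with $\tilde e$ replaced by either projection. By Pythagoras' theorem, both projections are within $CL^{-1/4}$ of $\varepsilon(u)$.
\end{proof}

\subsection{A bound at every contrast}

The next bound uses a uniform dilation as a test field, in the spirit of Levin's formula for thermal expansion~\cite{Lev}. Let $k_r,k_s$ be the bulk moduli.

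\begin{proposition}
For any two isotropic materials and any design $\chi\in\cD$ of the periodic rod,
\[
T(\chi)\le\frac{3\pi}{2\sqrt2}\,|\varepsilon_0|\,\frac{\bigl|\sqrt{\mu_r}-\sqrt{\mu_s}\bigr|}{k_r^{-1/2}+k_s^{-1/2}} .
\]
\end{proposition}

\begin{proof}
Let $\C$, $k$ and $\mu$ be the local moduli, let $\vartheta=\sqrt{k_r}/(\sqrt{k_r}+\sqrt{k_s})$, and put
\[
X=\C^{-1/2}\sigma,\qquad A=\varepsilon_0(\chi-\vartheta)\sqrt{3k}\,I,\qquad Y=\sqrt{2\mu}\Bigl(1-\frac{\sqrt{\mu_r\mu_s}}\mu\Bigr)e_T .
\]
Testing~\eqref{eq:equil} with $e-\vartheta\varepsilon_0I\in\cE$ gives $\av{|X+A/2|^2}=\av{|A|^2}/4$. The blocking condition reads $\av{\sigma\cdot e_T/\mu}=0$, and $A\cdot Y=0$ pointwise. Hence
\[
T(\chi)=|\av{(X+A/2)\cdot Y}|\le\tfrac12\av{|A|^2}^{1/2}\av{|Y|^2}^{1/2}.
\]
In both materials, $|A|=3|\varepsilon_0|/(k_r^{-1/2}+k_s^{-1/2})$ and $|Y|=r\,|\sqrt{\mu_r}-\sqrt{\mu_s}|$.
\end{proof}

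For $\nu=0.3$ and $\bar q\ge1/2$, this bound exceeds the true supremum by a factor of about $1.26$ as $\delta\to0$.

\section{Conclusions}\label{sec:con}

For a two-material rod without voids and with isotropic actuation, we have found the largest blocking torque at weak contrast whenever $\nu\ge1/16$. This range includes the value $\nu=0.3$ used in~\cite{ABB}. Helical layers are asymptotically optimal, but the optimum is approached neither with a constant pitch nor, for $\nu>1/16$, with a bounded number of strands; the first statement was shown for $\bar q\ge1/2$. When responsive material is scarce, it moves outwards and leaves a passive core of explicit radius. Below $\nu=1/16$, the free surface favors a macroscopic chiral pattern.

Several questions remain. We have not found the value of $Q_{\sup}$ or the optimal pattern for $\nu<1/16$. At large contrast we have only an upper bound. Our results do not cover the voids or the transversely isotropic actuation strain that also appear in the computations of~\cite{ABB}. For the latter the decomposition into helical modes is still available, and it would be interesting to know how the critical Poisson ratio depends on the anisotropy.

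\appendix

\section{Estimates for Bessel functions}\label{ap}

\subsection{Logarithmic derivatives}\label{ap:basic}

Let $x=\log r\le0$, and let a dot denote $d/dx$. Then $\ddot H=vH$ with $v=m^2+\kappa^2r^2$. Define functions of $r$ by
\[
\tau=\frac{\dot H}H,\qquad w=\dot\tau=v-\tau^2,\qquad \beta=\frac{r^2H^2}{2\int_0^rH^2s\,ds},\qquad a=\frac{\dot J}J=\frac{r^2H}J,\qquad d=\tau+2-a .
\]
At $r=1$ we have $v=K$, $\tau=t$, $J=1/a$, and $\beta$ takes its earlier value. Integrating $\frac d{dx}(wH^2)=2\kappa^2r^2H^2$ gives Lommel's identity $\kappa^2r^2=\beta w$. From this and the definitions,
\begin{equation}\label{eq:ode}
\tau^2-m^2=(\beta-1)w,\quad \dot\beta=2\beta(\tau+1-\beta),\quad \dot w=2(\beta-\tau)w,\quad \dot a=ad,\quad \dot d=w-ad .
\end{equation}
We use the following comparison principle, proved with an integrating factor: if $g$ is bounded on $(-\infty,0]$ and $\dot g+pg\ge0$ for a function $p\ge1$, then $g\ge0$. Bounds like those in the first line below are known as Tur\'an-type inequalities, and deriving them from Riccati equations is standard~\cite{Seg}.

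\begin{lemma}\label{lem:A}
For $m\ge1$ and $0<r\le1$,
\begin{gather*}
\tau>m,\qquad \tau+\tfrac12<\beta\le\tau+1,\qquad 0<w<\tau+\tfrac12,\qquad w\le2(\tau-m),\\
a\ge m+2,\qquad \frac w{\tau+4}\le d<1,\qquad \dot d\ge0 .
\end{gather*}
\end{lemma}

\begin{proof}
The functions $H$, $J$ and $\int_0^rH^2s\,ds$ are power series in $r$ with nonnegative coefficients, infinitely many of them positive. They are thus strictly log-convex in $x$, and their logarithmic derivatives $\tau$, $a$ and $2\beta$ increase from the limits $m$, $m+2$ and $2m+2$. By~\eqref{eq:ode}, $w>0$, $d\ge0$ and $\beta\le\tau+1$.

As $r\to0$, we have $\beta-\tau\to1$ and $w,d\to0$. At a first point with $\beta-\tau=1/2$, we would have
\[
\dot\beta-\dot\tau=\tau+\tfrac12-\frac{\tau^2-m^2}{\tau-1/2}>0,
\]
which is impossible. So $\beta>\tau+1/2$, and~\eqref{eq:ode} gives $w<\tau+1/2$ and $w<\dot w\le2w$. Integrating $\dot w\le2\dot\tau$ gives $w\le2(\tau-m)$. At a first point with $d=1$ we would have $\dot d=w-(\tau+1)<0$, so $d<1$.

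Finally, $\ddot d+(a-d)\dot d=\dot w-wd>0$, and $g=d-w/(\tau+4)$ satisfies
\[
\dot g+ag\ge w-\frac{(2+a)w}{\tau+4}\ge0.
\]
The comparison principle gives $\dot d\ge0$ and $g\ge0$.
\end{proof}

Since $\dot\beta<\beta$, the function $r/\beta(r)$ is increasing. Also $a^2\ge(\tau+1)^2\ge v\ge\kappa^2r^2$. This completes the proof of~\eqref{eq:basic}. At $r=1$, we have $M>0$ because $t>1$, and
\begin{equation}\label{eq:NM}
N-tM=w\bigl[K-1-\beta(t-1)\bigr]\ge w^2>0 .
\end{equation}

\subsection{An integral estimate}

\begin{lemma}\label{lem:int}
With $S$ as in~\eqref{eq:S}, and with $a$ and $d$ evaluated at $r=1$,
\[
\Bigl(\int_0^1Jf'\,dr\Bigr)^2\le\frac K{8t\,a^3(a-d)}\,S .
\]
\end{lemma}

\begin{proof}
All integrals below are over $x\in(-\infty,0)$. The function $G=rf'$ belongs to $W_0^{1,2}(-\infty,0)$. Using $\dot\tau=v-\tau^2$ and integrating by parts,
\[
S=\int\Bigl(\frac{\dot G^2}v+G^2\Bigr)=\int\frac1v\Bigl(\dot G-\frac v\tau G\Bigr)^2 .
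\]
Let $Y=\dot H^{-1}\int_{-\infty}^xJ\dot H\ge0$, so that $\dot Y+(v/\tau)Y=J$. Then
\[
\Bigl(\int_0^1Jf'dr\Bigr)^2=\Bigl(\int JG\Bigr)^2=\Bigl(\int Y\Bigl(\frac v\tau G-\dot G\Bigr)\Bigr)^2\le S\int vY^2 .
\]
The function $Y_1=J/(a+\tau)$ satisfies
\[
\dot Y_1+\frac v\tau Y_1=Y_1\Bigl[a+\tau+\frac w\tau-\frac{\dot a+w}{a+\tau}\Bigr]\ge J,
\]
because $\dot a=w-\dot d\le w$ and $a\ge\tau$. By comparison $Y\le Y_1$, so $vY^2\le vJ^2/(4a\tau)$.

Now let $\Psi=vJ^2/(8\tau a(a-d))$. It suffices to show that $\dot\Psi\ge2(a-d)\Psi$, since the right side equals $vJ^2/(4a\tau)$ and $\Psi$ at $r=1$ is the constant in the lemma. Using $\dot v=2\beta w$ and $\dot d\ge0$,
\[
\frac{\dot\Psi}\Psi\ge2(a-d)+w\Bigl(\frac{2\beta}v-\frac1\tau\Bigr)-\frac{d^2}{a-d}.
\]
By Lemma~\ref{lem:A}, $v\le\tau^2+2(\tau-1)\le\frac32\tau(\tau+\frac12)\le\frac32\tau\beta$. The middle term is therefore at least $w/(3\tau)$. Since $w\ge ad\ge3d$, $d<1$ and $a-d\ge\tau$, this is at least $d^2/(a-d)$.
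\end{proof}

\subsection{Proof of Lemma~\ref{lem:bessel}}

From now on all quantities are evaluated at $r=1$. Put
\[
Z=t^2-m^2,\qquad \xi=\frac Z{t^2-1},\qquad \gamma=\begin{cases}1/t,&m=1,\\0,&m\ge2,\end{cases}\qquad \Theta=t+2+\gamma .
\]

\paragraph{Reduction.} By~\eqref{eq:NM}, $N/M\ge t+\gamma$. For $m=1$ this uses $w^2/M=(t+1)/(\beta(\beta-1))\ge1/t$. Hence
\begin{equation}\label{eq:eta}
\eta\le\frac{1-\nu}{\Theta-2\nu}\le\frac1\Theta,\qquad 1-a\eta\ge\frac{d+\gamma+\nu(t-d)}\Theta\ge\frac{t+15d+16\gamma}{16(1-\alpha)\Theta}.
\end{equation}
The last step uses $1/(1-\alpha)=1+(16\nu-1)/33$ and $t+15d+16\gamma\le33(t-d)$. The latter holds because $t-d=a-2\ge1$ and $d+\gamma\le2$. In particular, $J(1)=1/a>\eta$.

Next we estimate $c$. From $t^2-1=m^2-1+\kappa^2(1-1/\beta)$ and $t<\beta\le t+1$,
\[
(t+1)M\rho\ge M-\frac{\kappa^2(t-1)}\beta,\qquad \frac{\kappa^2(t-1)}M=\frac{\kappa^2(1-1/t)}{m^2-1+\kappa^2(1-1/t)}\le\xi .
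\]
So $\beta(1-t\rho)\le1+t\xi/(t+1)$, and
\begin{equation}\label{eq:c}
2\beta c\ge1-2\eta\Bigl(1+\frac{t\xi}{t+1}\Bigr).
\end{equation}
By Lemma~\ref{lem:int}, \eqref{eq:eta} and $\beta\le t+1$, it remains to prove that $2\beta c\ge1/4$ and
\begin{equation}\label{eq:goal}
2\beta c\,(t+15d+16\gamma)(t+2-d)^2(t+2-2d)\ge K\,\Theta\,(t+1).
\end{equation}
We will use the following consequences of~\eqref{eq:ode} and Lemma~\ref{lem:A}:
\begin{equation}\label{eq:range}
\frac Z{t(t+4)}\le d<1,\qquad t^2\le K\le t^2+\frac Z{t-1/2}\le t^2+t+\frac12 .
\end{equation}
Note that a product of positive affine functions of $d$ is log-concave, so its minimum on an interval is taken at an endpoint.

\paragraph{The case $m\ge2$.} Here $y=t-2>0$ and $Z\le t^2-4$. By~\eqref{eq:eta} and~\eqref{eq:c},
\[
2\beta c\ge\frac t{t+2}X,\qquad X:=1-\frac{2Z}{(t+1)^2(t-1)}\ge\frac{t^3-t^2-t+7}{(t+1)^2(t-1)}>0 .
\]
Using~\eqref{eq:range} and $(t^2-1)/(t-\frac12)\le t+\frac12$,
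\[
\frac KX-t^2\le Z\,\frac{(t+1)(t+\frac12)+2t^2}{t^3-t^2-t+7}\le\frac{8Z}{t+2}.
\]
The last inequality is equivalent to $10y^3+29y^2-27y+20\ge0$, which holds because the quadratic part has negative discriminant. Since $Z\le(t+2)^2d$, we obtain
\[
\frac KX\le t^2+8\min\{(t+2)d,\ t-2\}.
\]
The right side is at most $2t^2$, so $X\ge1/2$ and $2\beta c\ge1/4$. Moreover,~\eqref{eq:goal} follows once we show that, for $0\le d\le1$,
\begin{equation}\label{eq:F}
F(d):=\frac{t(t+15d)(t+2-d)^2(t+2-2d)}{(t+1)(t+2)^2}\ge t^2+8\min\{(t+2)d,\ t-2\}.
\end{equation}

Let $d_0=(t-2)/(t+2)$. We have $F\ge F_1$, where $F_1(d)=t(t+15d)(t+2-4d)/(t+1)$ is concave. Clearly $F_1(0)>t^2$, and expansion gives
\begin{align*}
(t+1)(t+2)^2\bigl[F_1(d_0)-t^2-8(t-2)\bigr]&=4y^4-18y^3+12y^2+128y+64,\\
(t+2)^2\bigl[F(1)-t^2-8(t-2)\bigr]&=4t^3-5t^2+32t+64 .
\end{align*}
The first polynomial is positive because $4y^3-18y^2\ge-54$, and the second because $t>2$. Concavity of $F_1$ proves~\eqref{eq:F} on $[0,d_0]$, and log-concavity of $F$ proves it on $[d_0,1]$.

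\paragraph{The case $m=1$.} Here $y=t-1>0$, $\xi=1$ and $\Theta=(t+1)^2/t$. Since $\nu\ge1/16$, we have $1/\eta\ge2+\frac{16}{15}(t+1/t)$. By~\eqref{eq:c}, the bound $2\beta c\ge1/4$ then reduces to $16y^3+14y^2-14y+4\ge0$. Again the quadratic part has negative discriminant.

Using instead $\eta\le1/\Theta$ in~\eqref{eq:c} gives
\[
2\beta c\ge\frac{t^3-t^2+t+1}{(t+1)^3}.
\]
By~\eqref{eq:range}, $d\ge d_1:=(t-1)/(t+3)$. We claim that, for $d_1\le d\le1$,
\[
\Bigl(t+15d+\frac{16}t\Bigr)(t+2-d)^2(t+2-2d)\ge(t+1)^2(t^2+10t+16).
\]
It suffices to check the endpoints. At $d=1$ the left side is $(t+1)^2(t^2+15t+16)$. At $d=d_1$ the first factor is at least $t+10$, because $d_1+1/t-2/3=(t-3)^2/(3t(t+3))$. The other factors give
\[
\Bigl(t+1+\frac4{t+3}\Bigr)^2\Bigl(t+\frac8{t+3}\Bigr)\ge(t+1)^2\Bigl(t+\frac{8(2t+1)}{(t+1)(t+3)}\Bigr)\ge(t+1)^2\Bigl(t+\frac{16}{t+10}\Bigr).
\]
This proves the claim. Since $K\le t^2+t+\frac12$, inequality~\eqref{eq:goal} now follows from
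\[
2t(t^3-t^2+t+1)(t^2+10t+16)-(2t^2+2t+1)(t+1)^4=8y^5+33y^4+18y^3-28y^2+8y+28,
\]
which is positive because $33y^4-28y^2+28>0$. This completes the proof of Lemma~\ref{lem:bessel}. \qed

\end{document}
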